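\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{On the Convergence of Cyclic Coordinate Descent\\ without Isotonicity or Bounded Level Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Saha and Tewari showed that cyclic coordinate descent matches the $O(1/k)$ rate of gradient descent under an isotonicity assumption and for special starting points. Later bounds for general convex problems lose a factor of the dimension $d$ and replace the initial distance to a minimizer by the radius of a level set. We address both losses, for every smooth convex function with a separable convex regularizer and every starting point. First, we reduce the factor $d$ to $\log^2 d$ and show that this is optimal. Second, we prove that the total length of the iterate path is at most a constant, depending only on $d$, times the initial distance. So the iterates converge whenever a minimizer exists, and an $O(1/k)$ rate holds in terms of the initial distance. We also show that the constant in any such rate is at least exponential in $d$, and that exact coordinate minimization has no such rate even for $d=3$.
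\end{abstract}

\section{Introduction}

Many estimators in machine learning, among them the Lasso and sparse logistic regression, are computed by sweeping repeatedly through the coordinates and updating one at a time. The underlying problem has the form
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ F(x):=f(x)+\sum_{j=1}^d g_j(x_j),
\end{equation}
where $f$ is convex with an $L$-Lipschitz gradient and each $g_j$ is convex, for example $g_j(t)=\lambda|t|$. After $k$ iterations from $x^{(0)}$, proximal gradient descent has error at most
\begin{equation}\label{eq:gd}
\frac{L\|x^{(0)}-x^\star\|^2}{2k}
\end{equation}
for every minimizer $x^\star$ \cite{BT09}. It is natural to ask what $k$ cyclic sweeps achieve.

Saha and Tewari \cite{ST} proved \eqref{eq:gd} for two cyclic methods on $\ell_1$ regularized problems. Cyclic coordinate descent (CCD) takes a proximal gradient step in each coordinate, and cyclic coordinate minimization (CCM) minimizes exactly. Their theorem requires the map $x\mapsto x-\nabla f(x)/L$ to be isotone, that is, to preserve the componentwise order. It also requires the starting point to be a super- or subsolution. They asked whether these hypotheses can be removed.

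We answer this question for both methods. For CCD, a bound $C_dL\|x^{(0)}-x^\star\|^2/k$ holds without either hypothesis, where $C_d$ depends only on $d$. The constant $C_d$ must grow at least exponentially. For CCM, no such bound exists. We also identify the source of the large constant: the CCD iterates can move far from where they started. In terms of the largest distance $R$ from an iterate to the solution set, the worst-case error of CCD is of order exactly $LR^2\log^2 d/k$, for large $d$ and $k\ge\log^2 d$.

Two tools give the upper bounds. One is a triangular truncation inequality for nonlinear Lipschitz maps. The other is a geometric theorem: a path in $\R^d$ that crosses nested convex sets at angles bounded away from zero has bounded length.

\paragraph{Related Work}
Let $R_{\rm lev}$ be the largest distance from a point of $\{F\le F(x^{(0)})\}$ to a minimizer. It can be infinite, and it is not controlled by $L$, $d$ and the initial distance. For smooth problems and step size $1/L$, Beck and Tetruashvili \cite{BT13} proved the rate $O(dLR_{\rm lev}^2/k)$. Hong et al.\ \cite{HWRL} obtained rates in terms of $R_{\rm lev}$ for composite problems and for CCM. The closest result to our first bound is due to Sun and Hong \cite{SH}. They proved $O(LR_{\rm lev}^2\log^2 d/k)$ when $f$ is \emph{quadratic}, using triangular truncation of matrices, while their bound for general $f$ is still linear in $d$ in the worst case. Logarithmic factors of the same origin, and examples showing that they cannot be dropped, appear in Oswald's work on linear systems \cite{Osw}; see also \cite{OZ}. Kamri et al.\ \cite{KGHN} study CCD under a bound on the initial distance alone, and compute numerical guarantees for given numbers of blocks and sweeps. For the longer steps given by coordinatewise Lipschitz constants, Sun and Ye \cite{SY} show that the cyclic order can lose polynomial factors. Li and Sun \cite{LS} show that random permutations avoid this loss on strongly convex problems.

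Convergence of the iterates of cyclic methods is known under error bounds \cite{LT} or the Kurdyka--{\L}ojasiewicz property \cite{BST}. Smooth convex functions can fail that property \cite{BDLM}, and the iterates of CCM can fail to converge \cite{BP}. Bounds on path length from convexity alone go back to the work of Manselli and Pucci \cite{MP} on steepest descent curves. They extend to self-contracted curves in any norm \cite{StT} and to $\lambda$-curves with $\lambda<1/d$ \cite{DDD}. They also apply to exact projections onto nested convex sets \cite{ABCGL}. Our geometric theorem allows steps that are oblique by any fixed angle short of a right angle. Its last step, a summation over a finite net of directions, follows this literature, in particular \cite{DDD}.

\paragraph{Outline}
Sections~\ref{sec:prelim} and~\ref{sec:alg} fix notation and recall the algorithms. Section~\ref{sec:analysis} analyzes a single sweep and then bounds the length of the whole path. Section~\ref{sec:rates} contains the main theorem and the lower bounds, and Section~\ref{sec:conc} lists what remains open. The appendix proves one technical lemma and the lower bounds.

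\section{Preliminaries and Notation}\label{sec:prelim}

Norms are Euclidean. Throughout, $f:\R^d\to\R$ is convex with $L$-Lipschitz gradient, each $g_j:\R\to\R\cup\{+\infty\}$ is proper, closed and convex, and $g(x)=\sum_jg_j(x_j)$. We assume that the set $X^\star$ of minimizers of \eqref{eq:problem} is nonempty, and we write $F^\star$ for the minimum. Starting points are arbitrary points at which $F$ is finite. We set
\[
\beta:=\tfrac12\lceil\log_2 d\rceil .
\]

We use two standard inequalities \cite[Thm.~2.1.5]{Nes}:
\begin{gather}
f(x')\le f(x)+\ip{\nabla f(x)}{x'-x}+\tfrac L2\|x'-x\|^2,\label{eq:upper}\\
\|\nabla f(x')-\nabla f(x)\|^2\le L\ip{\nabla f(x')-\nabla f(x)}{x'-x}.\label{eq:coco}
\end{gather}
Expanding squares and using \eqref{eq:coco} shows that $x\mapsto\nabla f(x)-\frac L2x$ is $\frac L2$-Lipschitz and that $x\mapsto x-\nabla f(x)/L$ is $1$-Lipschitz.

\section{Algorithms}\label{sec:alg}

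A sweep of CCD leads from $y^{(k)}$ to $y^{(k+1)}$ through the points
\[
y^{(k,j)}=\bigl(y^{(k+1)}_1,\dots,y^{(k+1)}_j,\,y^{(k)}_{j+1},\dots,y^{(k)}_d\bigr),\qquad 0\le j\le d .
\]
With step size $1/M$, where $M\ge L$, it computes for $j=1,\dots,d$
\begin{equation}\label{eq:ccd}
\gamma^{(k)}_j=[\nabla f(y^{(k,j-1)})]_j,\qquad
y^{(k+1)}_j=\arg\min_t\Bigl\{\gamma^{(k)}_jt+\tfrac M2(t-y^{(k)}_j)^2+g_j(t)\Bigr\}.
\end{equation}
For $M=L$ and $g_j=\lambda|\cdot|$ this is the CCD algorithm of \cite{ST}. We abbreviate
\[
\Delta^{(k)}=y^{(k+1)}-y^{(k)},\qquad \delta_k=F(y^{(k)})-F^\star .
\]
CCM visits the coordinates in the same order and minimizes $F$ exactly in each. Its iterate after $k$ sweeps is $z^{(k)}$.

\section{Analysis}\label{sec:analysis}

\subsection{A Single Sweep}

A sweep is a proximal gradient step in which $\gamma^{(k)}$ replaces $\nabla f(y^{(k)})$. Bounding the difference one coordinate at a time costs a factor $\sqrt d$. For linear maps the cost is known to be logarithmic \cite{KP}. The next lemma observes that the classical halving argument of Rademacher and Menshov, which gives that bound, does not need linearity.

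\begin{lemma}\label{lem:trunc}
Let $G:\R^d\to\R^d$ be $K$-Lipschitz, let $y,\Delta\in\R^d$, and put $p^j=y+(\Delta_1,\dots,\Delta_j,0,\dots,0)$. Then
\[
\Bigl(\sum_{j=1}^d|G_j(p^{j-1})-G_j(y)|^2\Bigr)^{1/2}\le K\lceil\log_2d\rceil\,\|\Delta\| .
\]
\end{lemma}

\begin{proof}
For $0\le a<b\le d$ let $E(a,b)$ be the norm of the vector $\bigl(G_j(p^{j-1})-G_j(p^a)\bigr)_{a<j\le b}$. We show by induction on $n$ that $E(a,b)\le nK\|p^b-p^a\|$ whenever $b-a\le2^n$. If $b=a+1$ then $E(a,b)=0$. Otherwise choose $m\in(a,b)$ with $m-a\le 2^{n-1}$ and $b-m\le2^{n-1}$. Adding and subtracting $G_j(p^m)$ for $j>m$ gives
\[
E(a,b)\le\sqrt{E(a,m)^2+E(m,b)^2}+\|G(p^m)-G(p^a)\| .
\]
Since $p^m-p^a$ and $p^b-p^m$ are orthogonal, the first term is at most $(n-1)K\|p^b-p^a\|$ and the second is at most $K\|p^b-p^a\|$.
\end{proof}

\begin{lemma}\label{lem:sweep}
Let $\theta=\beta L/M$ and $\xi^{(k)}=\gamma^{(k)}-\nabla f(y^{(k)})$. Then $\|\xi^{(k)}\|\le\theta M\|\Delta^{(k)}\|$, and for every $x$,
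\begin{equation}\label{eq:key}
F(y^{(k+1)})-F(x)\le\ip{M\Delta^{(k)}+\xi^{(k)}}{x-y^{(k)}}-\tfrac M2\|\Delta^{(k)}\|^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:descent}
\delta_k-\delta_{k+1}\ge\tfrac M2\|\Delta^{(k)}\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $k$ and write $y^+=y+\Delta$. Apply Lemma~\ref{lem:trunc} to $G(x)=\nabla f(x)-\frac L2x$. The points $p^{j-1}$ and $y$ have the same $j$th coordinate, so $G_j(p^{j-1})-G_j(y)=\xi_j$. Hence $\|\xi\|\le\beta L\|\Delta\|$.

Summing \eqref{eq:upper} over the $d$ updates gives
\[
f(y^+)\le f(y)+\ip\gamma\Delta+\tfrac M2\|\Delta\|^2 .
\]
Optimality in \eqref{eq:ccd} says that $-\gamma-M\Delta\in\partial g(y^+)$, so
\[
g(y^+)\le g(x)+\ip{\gamma+M\Delta}{x-y-\Delta}.
\]
Add these inequalities and use $f(y)+\ip{\nabla f(y)}{x-y}\le f(x)$ to get \eqref{eq:key}. Taking $x=y$ gives \eqref{eq:descent}.
\end{proof}

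\subsection{Length of the Path}

By \eqref{eq:key}, all later iterates and all minimizers lie in a half-space whose distance from $y^{(k)}$ is comparable to $\|\Delta^{(k)}\|$. This property alone bounds the length of the path.

\begin{theorem}\label{thm:length}
For every dimension $m$ and every $c\in(0,1]$ there is a finite $\Lambda(m,c)$ with the following property. Let $x_0,\dots,x_N,\bar x\in\R^m$. Suppose that for each $k<N$ there is a vector $u_k$ with $\|u_k\|\le1$ and
\[
\ip{u_k}{p-x_k}\ge c\|x_{k+1}-x_k\|\qquad\text{for all }p\in\{x_{k+1},\dots,x_N,\bar x\}.
\]
Then $\sum_{k<N}\|x_{k+1}-x_k\|\le\Lambda(m,c)\,\|\bar x-x_0\|$.
\end{theorem}

The proof is by induction on $m$. It projects pieces of the path onto hyperplanes, which creates small errors, so we work with two statements that tolerate errors. In both, the points and the vectors $u_k$ lie in $\R^m$, and $\|u_k\|\le1$.

\medskip\noindent\textbf{Statement $A(m)$.}
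For each $c\in(0,1]$ there are $\epsilon>0$ and $C\ge1$ such that the inequalities
\begin{equation}\label{eq:A}
\ip{u_k}{p-x_k}\ge c\|x_{k+1}-x_k\|-\epsilon\|p-x_k\|
\end{equation}
for all $k<N$ and $p\in\{x_{k+1},\dots,x_N,\bar x\}$ imply $\sum_{k<N}\|x_{k+1}-x_k\|\le C\|\bar x-x_0\|$.

\medskip\noindent\textbf{Statement $B(m)$.}
For each $c\in(0,1]$ there are $\epsilon'>0$ and $C'\ge1$ such that, for any weights $w_k\ge\|x_{k+1}-x_k\|$ with partial sums $t_k=\sum_{i<k}w_i$, the inequalities
\begin{align}
\ip{u_k}{x_j-x_k}&\ge cw_k-\epsilon'(t_j-t_k) &&(k<j\le N),\label{eq:B1}\\
\ip{u_k}{\bar x-x_k}&\ge cw_k-\epsilon't_N &&(k<N)\label{eq:B2}
\end{align}
imply $t_N\le C'\|\bar x-x_0\|$.

\medskip
Statement $A(0)$ is trivial, and $A(m)$ contains Theorem~\ref{thm:length}. The theorem therefore follows from the next two lemmas.

\begin{lemma}\label{lem:AB}
For $m\ge0$, $A(m)$ implies $B(m)$.
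\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:AB}.
\end{proof}

\begin{lemma}\label{lem:BA}
For $m\ge1$, $B(m-1)$ implies $A(m)$.
\end{lemma}

The idea is to look from $x_k$ at the later points. Beyond some distance $\rho$, their directions lie well inside a half-space. If this fails at distance $\rho$, then the vectors $u_i$ used near $x_k$ are almost orthogonal to one direction, and that piece of the path is essentially $(m-1)$-dimensional.

\begin{proof}
Fix $c$, and let $\epsilon',C'$ be given by $B(m-1)$ for this $c$. Put
\[
\eta=\min\Bigl\{\frac{\epsilon'}{6m+7},\frac c2\Bigr\},\qquad
\epsilon=\frac{\eta^3}4,\qquad
D=\max\Bigl\{C',\frac2c\Bigr\},\qquad
\kappa=\frac{\eta^2}{4D}.
\]
Assume \eqref{eq:A}. Write $x_{N+1}=\bar x$, $w_k=\|x_{k+1}-x_k\|$ for $k<N$, and $t_k=\sum_{i<k}w_i$. By deleting $x_k$ and $u_k$ whenever $w_k=0$, we may assume that all $w_k>0$. Then \eqref{eq:A} forces $x_j\ne x_k$ for $k<N$ and $j>k$.

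\smallskip\noindent\emph{Step 1: the block starting at $k$.}
Fix $k<N$. For $k<j\le N+1$ let $r_j=\|x_j-x_k\|$ and $v_j=(x_j-x_k)/r_j$. Let $\rho$ be the largest of the numbers $r_j$ for which the convex hull of $\{v_j:r_j\ge\rho\}$ contains a point of norm at most $\eta$. If there is no such number, let $\rho=0$. By maximality,
\begin{equation}\label{eq:far}
\Bigl\|\sum_{j:\,r_j>\rho}\alpha_jv_j\Bigr\|\ge\eta\sum_{j:\,r_j>\rho}\alpha_j\qquad\text{for all }\alpha_j\ge0 .
\end{equation}
Let $k'$ be the least index in $(k,N]$ with $t_{k'}-t_k\ge\eta\rho$. If $\rho=0$ this is $k+1$. If $\rho>0$, at least two indices $j$ have $r_j\ge\rho$, because $\eta<1$. One of them is at most $N$ and has $t_j-t_k\ge\rho$, so $k'$ exists. We call $[k,k')$ a block. Its length is $\ell=t_{k'}-t_k\ge\eta\rho$.

\smallskip\noindent\emph{Step 2: distance to the convex hull of the later points.}
Let $q=\sum_{j\ge k'}\nu_jx_j$ be any convex combination of $x_{k'},\dots,x_{N+1}$, and let $S=\sum_{j\ge k'}\nu_jr_j$. Separating the terms with $r_j>\rho$ and using \eqref{eq:far} gives $\|q-x_k\|\ge\eta(S-\rho)-\rho$. Since $\rho\le\ell/\eta$,
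\begin{equation}\label{eq:S}
S\le\|q-x_k\|/\eta+2\ell/\eta^2 .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\ell\le D\|q-x_k\| .
\end{equation}
We may assume $\|q-x_k\|\le\ell$, and then $S+\ell\le4\ell/\eta^2$. For $k\le i<k'$, average \eqref{eq:A} over $p=x_j$ with weights $\nu_j$, using $\|x_j-x_i\|\le r_j+\ell$. This gives
\begin{equation}\label{eq:avg}
\ip{u_i}{q-x_i}\ge cw_i-\epsilon(S+\ell)\ge cw_i-\eta\ell .
\end{equation}
If $\rho=0$ then $\ell=w_k$, and \eqref{eq:avg} gives $\|q-x_k\|\ge c\ell/2$, as required.

Suppose $\rho>0$. For $k\le i<k'$ we have $\|x_i-x_k\|\le t_i-t_k<\eta\rho$. So every $j$ with $r_j\ge\rho$ satisfies $j\ge k'$, and for such $i$ and $j$, \eqref{eq:A} gives
\[
\ip{u_i}{x_j-x_k}\ge-\epsilon\|x_j-x_i\|-\|x_i-x_k\|\ge-(2\epsilon+\eta)r_j .
\]
Thus $\ip{u_i}{v_j}\ge-2\eta$. By Carath\'eodory's theorem, some convex combination of at most $m+1$ of these $v_j$ has norm at most $\eta$. Let $v$ be the one of largest weight $\mu\ge1/(m+1)$. Pairing the combination with $u_i$ gives $\mu\ip{u_i}v\le\eta+2\eta$. Therefore
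\[
|\ip{u_i}v|\le\zeta:=3(m+1)\eta\qquad(k\le i<k').
\]
Let $\Pi$ be the orthogonal projection onto $v^\perp$. Then $\ip{\Pi u_i}{\Pi x}\ge\ip{u_i}x-\zeta\|x\|$ for every $x$. From \eqref{eq:A}, \eqref{eq:avg} and $\|q-x_i\|\le2\ell$ we obtain, for $k\le i<j\le k'$,
\begin{align*}
\ip{\Pi u_i}{\Pi x_j-\Pi x_i}&\ge cw_i-(\epsilon+\zeta)(t_j-t_i),\\
\ip{\Pi u_i}{\Pi q-\Pi x_i}&\ge cw_i-(\eta+2\zeta)\ell .
\end{align*}
Both error coefficients are at most $(6m+7)\eta\le\epsilon'$. So $B(m-1)$ applies in $v^\perp$ to the points $\Pi x_k,\dots,\Pi x_{k'},\Pi q$ with weights $w_i$. It gives $\ell\le C'\|\Pi(q-x_k)\|$, which proves \eqref{eq:claim}.

\smallskip\noindent\emph{Step 3: a direction for the block.}
By \eqref{eq:S} and \eqref{eq:claim}, every convex combination $q$ as above satisfies $\|q-x_k\|\ge\kappa(S+\ell)$. After rescaling the weights, this says that the convex hull of the vectors $(x_j-x_k)/(r_j+\ell)$, $j\ge k'$, is at distance at least $\kappa$ from the origin. By separation, there is a unit vector $\tilde e$ with $\ip{\tilde e}{x_j-x_k}\ge\kappa(r_j+\ell)$ for all $j\ge k'$. Let $\mathcal E$ be a finite $\kappa$-net of the unit sphere, chosen once for all blocks. An element $e\in\mathcal E$ within $\kappa$ of $\tilde e$ satisfies
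\begin{equation}\label{eq:label}
\ip e{x_j-x_k}\ge\kappa\ell\qquad(k'\le j\le N+1).
\end{equation}
We label the block with such an $e$.

\smallskip\noindent\emph{Step 4: summation.}
Partition $[0,N)$ into consecutive blocks, starting from $k=0$. Let $e^1,e^2,\dots$ be the distinct labels in order of first appearance, and let $W_a$ be the total length of the blocks labelled $e^a$. For each such block, apply \eqref{eq:label} with $j$ equal to the start of the next block labelled $e^a$, or with $j=N+1$ if there is none. The sum telescopes. If the first of these blocks starts at $k$, we get
\[
\kappa W_a\le\ip{e^a}{\bar x-x_k}\le\|\bar x-x_0\|+t_k\le\|\bar x-x_0\|+W_1+\dots+W_{a-1}.
\]
So $\|\bar x-x_0\|+W_1+\dots+W_a$ grows by a factor of at most $1+1/\kappa$ with each new label. Hence $t_N\le(1+1/\kappa)^{|\mathcal E|}\|\bar x-x_0\|$.
\end{proof}

\begin{corollary}\label{cor:length}
Let $\Lambda_d=\Lambda\bigl(d,1/(2+2\beta)\bigr)$. For every $M\ge L$ and every $x^\star\in X^\star$, CCD satisfies $\sum_{k\ge0}\|\Delta^{(k)}\|\le\Lambda_d\|y^{(0)}-x^\star\|$.
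\end{corollary}

\begin{proof}
Put $u_k=(M\Delta^{(k)}+\xi^{(k)})/\bigl((1+\beta)M\|\Delta^{(k)}\|\bigr)$, or $u_k=0$ if $\Delta^{(k)}=0$. By Lemma~\ref{lem:sweep}, $\|u_k\|\le1$, and $\ip{u_k}{p-y^{(k)}}\ge\|\Delta^{(k)}\|/(2+2\beta)$ whenever $F(p)\le F(y^{(k+1)})$. This covers $x^\star$ and all later iterates. Apply Theorem~\ref{thm:length} with $\bar x=x^\star$ and let $N\to\infty$.
\end{proof}

\section{Convergence Rates}\label{sec:rates}

\subsection{Upper Bounds}

Let $R_k=\max_{0\le i<k}\dist(y^{(i)},X^\star)$. By \eqref{eq:descent}, $R_k\le R_{\rm lev}$. We can now state the main result.

\begin{theorem}\label{thm:main}
Run CCD with step size $1/L$ on \eqref{eq:problem} from any starting point, and let $x^\star$ be any minimizer.
\begin{enumerate}
\item[(a)] For all $k\ge1$,
\[
F(y^{(k)})-F^\star\le\frac{(2+\lceil\log_2d\rceil)^2\,LR_k^2}{2(k+3)} .
\]
\item[(b)] There is a constant $C_d$, depending only on $d$, such that for all $k\ge1$,
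\[
F(y^{(k)})-F^\star\le\frac{C_d\,L\|y^{(0)}-x^\star\|^2}{k}.
\]
\item[(c)] The sequence $y^{(k)}$ has finite length and converges to a minimizer. Moreover, $F(y^{(k)})-F^\star=o(1/k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We may assume $\delta_k>0$. Then $R_k>0$ and $\delta_i>0$ for $i\le k$. Put
\[
a_i=\frac{\delta_i}{(1+\beta)^2LR_k^2},\qquad s_i=\frac{\|\Delta^{(i)}\|}{(1+\beta)R_k}.
\]
For $i<k$, use \eqref{eq:key} with $x$ the minimizer nearest to $y^{(i)}$, and use \eqref{eq:descent}. These give
\[
a_{i+1}+s_i^2/2\le s_i,\qquad a_{i+1}+s_i^2/2\le a_i .
\]
The first inequality gives $a_1\le1/2$. Together they give
\[
\frac1{a_{i+1}}-\frac1{a_i}\ge\frac{s_i^2/2}{a_{i+1}(a_{i+1}+s_i^2/2)}\ge\frac12 .
\]
Hence $a_k\le2/(k+3)$, which is (a).

(b) Corollary~\ref{cor:length} gives $R_k\le(1+\Lambda_d)\|y^{(0)}-x^\star\|$. So we can take $C_d=2(1+\beta)^2(1+\Lambda_d)^2$.

(c) The sequence has finite length by Corollary~\ref{cor:length}, so it converges. Its limit is a minimizer by (b) and lower semicontinuity of $F$. For the last claim, apply (a) to the run starting at $y^{(\lfloor k/2\rfloor)}$, and note that $\sup_{i\ge\lfloor k/2\rfloor}\dist(y^{(i)},X^\star)\to0$.
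\end{proof}

The proof uses only Lemma~\ref{lem:sweep} for each sweep, so the theorem also holds if the order of the coordinates changes between sweeps.

Isotonicity removes the logarithm from (a), whatever the starting point. Suppose $G(x)=x-\nabla f(x)/L$ is isotone. All points of a sweep lie between the componentwise minimum $\underline y$ and maximum $\overline y$ of its endpoints, so $|\xi_j|\le L(G_j(\overline y)-G_j(\underline y))$. Thus $\|\xi\|\le L\|\overline y-\underline y\|=L\|\Delta\|$. We may then replace $\beta$ by $1$, and (a) becomes $\delta_k\le8LR_k^2/(k+3)$.

Our value of $C_d$ is enormous. If the number of sweeps is known in advance, a slightly shorter step gives a moderate bound in terms of the initial distance.

\begin{theorem}\label{thm:short}
Fix $k\ge1$ and run CCD with $M=L\max\{1,\beta\sqrt{1+\ln k}\}$. Then for every minimizer $x^\star$,
\[
F(y^{(k)})-F^\star\le\frac{13M\|y^{(0)}-x^\star\|^2}{k}.
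\]
\end{theorem}

\begin{proof}
Let $r_i=\|y^{(i)}-x^\star\|$, $s_i=\|\Delta^{(i)}\|$ and $V_i=i\delta_i+\frac M2r_i^2$. With $x=x^\star$, \eqref{eq:key} gives $\delta_{i+1}\le\frac M2(r_i^2-r_{i+1}^2)+\theta Mr_is_i$. Together with \eqref{eq:descent}, this yields
\[
V_{i+1}-V_i\le\theta Mr_is_i-\tfrac{iM}2s_i^2 .
\]
For $i\ge1$ the right side is at most $\theta^2Mr_i^2/(2i)\le\theta^2V_i/i$. For $i=0$, \eqref{eq:key} and $\delta_1\ge0$ give $s_0\le2(1+\theta)r_0$, so $V_1\le\frac M2(1+2\theta)^2r_0^2$. Since $\theta^2(1+\ln k)\le1$, we conclude that $k\delta_k\le V_k\le eV_1\le\frac{9e}2Mr_0^2$.
\end{proof}

\subsection{Lower Bounds}

The next theorem shows that the factor in Theorem~\ref{thm:main}(a) has the right order, that $C_d$ cannot be polynomial in $d$, and that Theorem~\ref{thm:main}(b) fails for CCM. In particular, \eqref{eq:gd} itself is false in general for both cyclic methods.

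\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $d_0$ for which the following hold. In each example $g=0$, the origin minimizes $f$, and $f(0)=0$. CCD uses step size $1/L$.
\begin{enumerate}
\item[(a)] For all $d\ge d_0$ and $k\ge1$, there are a strongly convex quadratic $f$ with $L=1$ and a point $y^{(0)}\ne0$ such that
\[
f(y^{(k)})\ge c_0\min\{1,(\ln d)^2/k\}\,R_{\rm lev}^2 .
\]
\item[(b)] For all $d\ge d_0$, there are a convex $f$ with $L=1$, a point with $\|y^{(0)}\|=1$, and an index $k\ge 1$ such that $f(y^{(k)})\ge2^{c_0d}/k$.
\item[(c)] For all $k\ge1$, there is a strongly convex $f$ on $\R^3$ with $L=2$ such that CCM started from $(0,0,1)$ has $f(z^{(k)})\ge1/17$.
\end{enumerate}
\end{theorem}

\begin{proof}
The three examples are constructed in Appendix~\ref{app:lower}.
\end{proof}

\section{Conclusion}\label{sec:conc}

Convexity, smoothness and the existence of a minimizer are enough for the CCD iterates to converge and for an $O(1/k)$ rate in terms of the initial distance. The price of dropping isotonicity depends on how distance is measured. It is of order $\log^2d$ for the level set radius, and at least exponential in $d$ for the initial distance.

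We have not determined the growth of the best constant $C_d$. Our induction gives a tower of exponentials of height $O(d)$, whereas the lower bound is $2^{c_0d}$ with a very small $c_0$. We also do not know whether the factor $\sqrt{1+\ln k}$ in Theorem~\ref{thm:short} can be removed by some other choice of step size while keeping a polylogarithmic dependence on $d$.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:AB}}\label{app:AB}

Fix $c$, and let $\epsilon,C$ be given by $A(m)$ for the parameter $c/2$. Put
\[
C_1=\frac{2C}c,\qquad\alpha=\frac c{14C_1^2},\qquad
\epsilon'=\min\Bigl\{\frac c{2(1+C_1)},\ \frac\epsilon{C_1},\ \epsilon\alpha,\ \alpha\Bigr\}.
\]
Assume \eqref{eq:B1} and \eqref{eq:B2}. Taking $j=k+1$ in \eqref{eq:B1} gives
\begin{equation}\label{eq:w}
w_k\le(2/c)\|x_{k+1}-x_k\| .
\end{equation}

We first show, by downward induction on $k$, that for all $k<j\le N$,
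\begin{align}
\ip{u_k}{x_j-x_k}&\ge\tfrac c2w_k-\epsilon\|x_j-x_k\|,\label{eq:i}\\
t_j-t_k&\le C_1\|x_j-x_k\|.\label{eq:ii}
\end{align}
By \eqref{eq:ii} for $k+1$, which is trivial if $j=k+1$,
\[
t_j-t_k\le w_k+C_1\|x_j-x_{k+1}\|\le(1+C_1)w_k+C_1\|x_j-x_k\| .
\]
Substituting this in \eqref{eq:B1} gives \eqref{eq:i}. Now $A(m)$ applies to $x_k,\dots,x_j$ with $x_j$ in the role of $\bar x$. Together with \eqref{eq:w}, it gives \eqref{eq:ii}.

We now prove $B(m)$ with $C'=1/\alpha$. We may assume $t_N>0$ and rescale so that $t_N=1$. Suppose that $\|\bar x-x_0\|<\alpha$. Let $i\ge1$ be the first index with $t_i\ge2C_1\alpha$; it exists because $2C_1\alpha\le1$. By \eqref{eq:B2},
\[
cw_{i-1}\le\epsilon'+\|\bar x-x_{i-1}\|\le2\alpha+t_{i-1}\le4C_1\alpha ,
\]
so $t_i\le6C_1\alpha/c$. For $k\ge i$, \eqref{eq:ii} gives $\|\bar x-x_k\|\ge t_k/C_1-\alpha\ge\alpha$, and hence $\epsilon'\le\epsilon\|\bar x-x_k\|$. By \eqref{eq:B2} and \eqref{eq:i}, $A(m)$ therefore applies to $x_i,\dots,x_N,\bar x$. Using \eqref{eq:w} again,
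\[
1-t_i\le C_1\|\bar x-x_i\|\le C_1(\alpha+t_i).
\]
Thus $1\le C_1\alpha+2C_1t_i\le13C_1^2\alpha/c<1$, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $Q_<$ for the strictly lower triangular part of a matrix $Q$. Parts (a) and (b) use a modification of the Hilbert matrix, the usual extremal example for triangular truncation \cite{KP}. An example can be padded to any larger dimension by adding terms $x_j^2/2$ and starting the new coordinates at zero.

\begin{lemma}\label{lem:gadget}
For each $n\ge2$ there is a symmetric $2n\times2n$ matrix $Q$ with $0\preceq Q\preceq I$ whose kernel has an orthonormal basis $a,b$ satisfying
\[
\ip a{(I+Q_<)a}=\ip b{(I+Q_<)b}=\sigma,\qquad\ip b{Q_<a}=-\ip a{Q_<b}=\tau,
\]
where $\frac12\le\sigma\le1$ and $\tau\ge(\ln n-17)/8$.
\end{lemma}

\begin{proof}
Let $H$ be the $n\times n$ matrix with $H_{ij}=1/(i-j)$ for $i\ne j$ and zero diagonal. Hilbert's inequality states that its spectral norm is at most $\pi$ \cite{HLP}. Let $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Then $Q^0=\frac12I+\frac18H\otimes J$ is symmetric and $0\prec Q^0\prec I$. Put
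\[
a=\tfrac1{\sqrt n}(1,0,1,0,\dots)^\top,\qquad b=\tfrac1{\sqrt n}(0,1,0,1,\dots)^\top,
\]
and let $P=aa^\top+bb^\top$ and $Q=(I-P)Q^0(I-P)$. Then $0\preceq Q\preceq I$, and $a,b$ span the kernel of $Q$.

The orthogonal matrix $I\otimes J$ maps $a$ to $b$ and $b$ to $-a$. It commutes with $Q^0$ and $P$, and hence with $Q$. So every $2\times2$ block of $Q$ commutes with $J$. The diagonal blocks are also symmetric, so they are multiples of the identity. It follows that $Q_<$ commutes with $I\otimes J$, which gives the two equalities. From $\ip a{Qa}=0$ we get $\sigma=1-\frac12\sum_iQ_{ii}a_i^2\in[\frac12,1]$.

Finally,
\[
\ip b{Q^0_<a}=\frac1{8n}\sum_{i>j}\frac1{i-j}=\frac18\sum_{r=2}^n\frac1r\ge\frac{\ln n-1}8 .
\]
The matrix $Q-Q^0$ has rank at most $4$ and spectral norm at most $1$. Its Frobenius norm, and so that of $Q_<-Q^0_<$, is at most $2$. Hence $\tau\ge(\ln n-1)/8-2$.
\end{proof}

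\subsection*{Part (a)}

Take $n=\lfloor d/2\rfloor$, with $d$ large enough that $\tau\ge(\ln d)/9$. Let
\[
\epsilon=\min\{1/2,\ \tau^2/(16k)\},\qquad A=\epsilon I+\tfrac12Q,\qquad f(x)=\tfrac12\ip{Ax}x .
\]
Then $\epsilon I\preceq A\preceq I$, and a sweep satisfies $(I+\frac12Q_<)\Delta^{(i)}=-Ay^{(i)}$. Put $w=(I+\frac12Q_<)a$ and $y^{(0)}=-A^{-1}w$, so that $\Delta^{(0)}=a$. Since $Ab=\epsilon b$,
\[
f(y^{(0)})=\tfrac12\ip{A^{-1}w}w\ge\frac{\ip bw^2}{2\epsilon}=\frac{\tau^2}{8\epsilon}\ge2k .
\]
A sweep is a linear map $T$ with $f(Tx)\le f(x)$ for all $x$, and $\Delta^{(i)}=T^ia$. Therefore $\frac\epsilon2\|\Delta^{(i)}\|^2\le f(\Delta^{(i)})\le f(a)=\frac\epsilon2$. By convexity, the $j$th update of sweep $i$ lowers $f$ by at most $(\Delta^{(i)}_j)^2$. So each sweep lowers $f$ by at most $1$, and $f(y^{(k)})\ge f(y^{(0)})/2$. Since $R_{\rm lev}^2\le2f(y^{(0)})/\epsilon$,
\[
f(y^{(k)})\ge\frac\epsilon4R_{\rm lev}^2=\min\Bigl\{\frac18,\frac{\tau^2}{64k}\Bigr\}R_{\rm lev}^2 .
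\]

\subsection*{Part (b)}

We add a small convex term to a singular quadratic. CCD then follows a skewed gradient flow along the kernel, and we arrange for this flow to pass through $m$ phases, each of which doubles the distance scale.

\smallskip\noindent\emph{The function.}
Fix $n$ once and for all so that $\tau\ge6$, and let $m=\lfloor d/(2n)\rfloor-1$. Let $Q$ now be block diagonal with $m+1$ copies of the matrix in Lemma~\ref{lem:gadget}. Its kernel $V$ has the orthonormal basis $a^1,b^1,\dots,a^{m+1},b^{m+1}$. Let $P$ be the orthogonal projection onto $V$, and define $\mathcal J$ on $V$ by $\mathcal Ja^j=b^j$ and $\mathcal Jb^j=-a^j$. The restriction of $P(I+Q_<)$ to $V$ is $K=\sigma I+\tau\mathcal J$, and
\[
K^{-1}=\omega(I-2q\mathcal J),\qquad\omega=\frac\sigma{\sigma^2+\tau^2}\le\frac1{36},\qquad q=\frac\tau{2\sigma}\ge3 .
\]
The vectors $w^j=(b^j+a^{j+1})/\sqrt2$, $1\le j\le m$, are orthonormal. The inner product $\ip{w^j}{\mathcal Jw^l}$ equals $\frac12$ for $l=j-1$, equals $-\frac12$ for $l=j+1$, and vanishes otherwise. For $\mu_1,\dots,\mu_m>0$ to be chosen, let
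\[
h(x)=\frac1{2\omega}\sum_{j=1}^m\mu_j\max\{\ip{w^j}x,0\}^2,\qquad f(x)=\tfrac12\ip{Qx}x+\epsilon h(x).
\]
The two terms of $f$ act on the orthogonal subspaces $V^\perp$ and $V$, so $\nabla f$ is $1$-Lipschitz for small $\epsilon$. We start from $y^{(0)}=w^1$.

\smallskip\noindent\emph{The limit $\epsilon\to0$.}
Let $v(t)\in V$ solve $K\dot v=-\nabla h(v)$ with $v(0)=w^1$. Fix $h$ and $t>0$; implied constants may depend on these and on $Q$. We have $0\le f(y^{(i)})\le\epsilon h(w^1)$. Hence $\|(I-P)y^{(i)}\|=O(\sqrt\epsilon)$ and, by \eqref{eq:descent}, $\|\Delta^{(i)}\|=O(\sqrt\epsilon)$, uniformly in $i$. Since $\nabla h$ is Lipschitz, a sweep satisfies
\[
(I+Q_<)\Delta^{(i)}=-Qy^{(i)}-\epsilon\nabla h(y^{(i)})+O(\epsilon^{3/2}).
\]
Put $v^i=Py^{(i)}$, and note that $\nabla h(y^{(i)})=\nabla h(v^i)\in V$. Applying $P$ and summing gives
\[
K(v^k-v^0)=-\epsilon\sum_{i<k}\nabla h(v^i)+O(\sqrt\epsilon)\qquad(k\le t/\epsilon).
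\]
The points $v(i\epsilon)$ satisfy the same relation with error $O(\epsilon)$. By the discrete Gronwall inequality, $\|v^k-v(k\epsilon)\|=O(\sqrt\epsilon)$. So for $k=\lfloor t/\epsilon\rfloor$,
\begin{equation}\label{eq:limit}
\liminf_{\epsilon\to0}\,kf(y^{(k)})\ge t\,h(v(t)).
\end{equation}

\noindent\emph{The flow.}
Let $s_j=\ip{w^j}v$ and $p_j=\mu_j\max\{s_j,0\}$, with $p_0=p_{m+1}=0$. Then
\begin{equation}\label{eq:ode}
\dot s_j=qp_{j-1}-p_j-qp_{j+1}\quad(1\le j\le m),\qquad s(0)=(1,0,\dots,0).
\end{equation}
If $s_1,\dots,s_i$ are all negative at some time, they stay negative. This follows from $\dot s_j\le qp_{j-1}$ by induction on $j$.

We claim that for each $m$ there are $\mu_1,\dots,\mu_m>0$ and a time $T\ge0$ with
\[
s_1(T),\dots,s_{m-1}(T)<0,\qquad s_m(T)\ge2^{m-1}.
\]
When this holds, $p_{m-1}$ vanishes after time $T$, so
\begin{equation}\label{eq:decay}
s_m(t)=s_m(T)e^{-\mu_m(t-T)}\qquad(t\ge T).
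\end{equation}
For $m=1$ take $\mu_1=1$ and $T=0$. Assume the claim for $m$, and consider the system \eqref{eq:ode} with $m+1$ variables, first with $\mu_{m+1}=0$. The first $m$ variables are unchanged, and $\dot s_{m+1}=qp_m$. By \eqref{eq:decay}, $s_m(t)\to0$, while $s_{m+1}(t)$ tends to a limit of at least $q2^{m-1}>2^m$. So at some time $T'>T$,
\[
s_1,\dots,s_{m-1}<0,\qquad s_m>0,\qquad s_{m+1}-s_m/q>2^m .
\]
By continuous dependence on parameters, these strict inequalities still hold at $T'$ for some small $\mu_{m+1}>0$. Fix such a value. After time $T'$ we have $p_{m-1}=0$, and so
\[
\frac d{dt}\,(s_{m+1}-s_m/q)=(q+1/q)\,p_m\ge0 .
\]
As long as $s_m\ge0$, it follows that $s_{m+1}>2^m$ and $\dot s_m\le-q\mu_{m+1}2^m$. Thus $s_m$ crosses zero in finite time, and just afterwards $s_m<0$ and $s_{m+1}>2^m$. This proves the claim.

Now take $t=T+1/\mu_m$. By \eqref{eq:decay}, $t\,h(v(t))\ge4^{m-1}/(2e^2\omega)>4^{m-1}$. By \eqref{eq:limit}, $kf(y^{(k)})\ge4^{m-1}$ for small $\epsilon$. Since $n$ is an absolute constant, this proves (b).

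\subsection*{Part (c)}

For $\eta\ge0$ and $s\in\R^3$ let
\[
\phi_\eta(s)=\tfrac12(s_3-s_1-s_2)^2+\tfrac12(s_1^2+s_2^2)+\tfrac12\Bigl(\sqrt{(s_1-s_2)^2+\eta^2}-\eta\Bigr).
\]
These functions are strongly convex, uniformly in $\eta$, with minimum $0$ at the origin. On $\phi_0$, the first CCM sweep from $(0,0,1)$ visits $(\frac14,0,1)$, $(\frac14,\frac14,1)$ and $(\frac14,\frac14,\frac12)$. At the last point the quadratic part has gradient $(\frac14,\frac14,0)$, while $\frac12|s_1-s_2|$ has subdifferential $[-\frac12,\frac12]$ in each of the first two coordinates. So CCM stays at this point, where $\phi_0=1/16$.

By strong convexity, each coordinate minimizer depends continuously on $(s,\eta)$. Given $k$, we can therefore choose $\eta\in(0,\frac13]$ so that $k$ sweeps on $\phi_\eta$ end at a value of at least $1/17$. Put $f(x)=\phi_\eta(\eta x_1,\eta x_2,x_3)$. Exact minimization commutes with rescaling the coordinates, and this rescaling fixes $(0,0,1)$. Hence $f(z^{(k)})\ge1/17$. Finally, the Hessian of $f$ has norm at most $(1+2\eta^2)+\eta^2+\eta\le2$. \qed

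\end{document}
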